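# The Exact Worst Case of Greedy Modality Selection for Balanced Binary Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

He et al. (2024) proved that greedily selecting $q$ modalities recovers a $1-1/e$ fraction of the optimal mutual information with the label, up to an additive $q\epsilon$, when the modalities are $\epsilon$-approximately conditionally independent. We determine how far this factor can be improved for two equally likely classes. For $\epsilon=0$, we find the exact worst-case utility of the greedy algorithm for every budget, every iteration within the budget, and every optimal value. An example with $2q$ binary modalities attains it. The best factor valid for all budgets is an explicit constant $\alpha^\star\approx0.8004$. For $\epsilon>0$, we obtain the factor $\alpha^\star-\eta$ with additive error $24q\epsilon/\eta$. Ranking modalities by individual utility satisfies the same guarantees. Without any restriction on the class probabilities, $1-1/e$ cannot be improved.

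**Keywords:** Multimodal Learning, Modality Selection, Submodular Optimization, Information Combining

## 1. Introduction

A multimodal system often has more sources of data than it can afford to use. He et al. (2024) model the choice among them as subset selection. Under cross-entropy loss, the utility of a set of modalities is its mutual information with the label. Conditional independence makes this utility submodular, so the greedy algorithm attains $1-1/e\approx0.632$ of the optimum. Their theory is presented for binary labels, and their experiments find the algorithm doing considerably better than this bound.

We ask: *For a balanced binary label, what is the least utility that greedy selection can return, given the utility of the best subset?* Submodularity alone cannot answer this question. Its standard hard instances use a label with many separate parts for the modalities to cover, whereas a single bit restricts how modalities can overlap. The classical bounds on this overlap concern modalities that treat the two classes symmetrically, and they fail without that symmetry.

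We measure each set of modalities against a *one-sided test*, which sometimes confirms one class and otherwise stays silent. Among conditionally independent observations with given utilities, two tests for the same class are the most informative pair. Two tests for opposite classes are the least informative pair. We then show that a single selection problem can realize both extremes: its optimal set tests for one class, while the greedy algorithm keeps choosing tests for the other.

Under exact conditional independence, this determines the worst case for every budget (Theorems 4.1 and 4.2). The worst ratio is about $0.9016$ for a budget of two and tends to $\alpha^\star\approx0.8004$ as the budget grows (Corollary 4.1). Every smaller factor remains valid under approximate conditional independence, with an additive error of order $q\epsilon$ (Theorem 4.3).

## 2. Preliminaries

**Notation and problem setup.** Let $V$ be a finite set of modalities with values in standard Borel spaces. Unless stated otherwise, the label $Y$ is uniform on $\{-1,+1\}$. Logarithms are natural. The utility of $S\subseteq V$ is $I(S;Y)$, the reduction in Bayes-optimal cross-entropy loss, and it is evaluated exactly. For a budget $q\le|V|$, let $S^*$ maximize the utility over sets of size at most $q$.

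### 2.1 Greedy Selection

The greedy algorithm starts from $S_0=\emptyset$. It obtains $S_t$ from $S_{t-1}$ by adding a modality that maximizes the resulting utility.

**Assumption 2.1** ($\epsilon$-Approximate Conditional Independence). *For all disjoint $S,S'\subseteq V$, we have $I(S;S'\mid Y)\le\epsilon$.*

**Theorem 2.1** (He et al., 2024, Theorem 4.1). *Under Assumption 2.1, for any label distribution and $p\le q$,*
$$I(S_p;Y)\ge(1-e^{-p/q})\,I(S^*;Y)-q\epsilon.$$

### 2.2 One-Sided Tests

For $a,b\ge0$, let $Z(a,b)$ be the observation that is silent with probability $e^{-a}$ when $Y=+1$, is silent with probability $e^{-b}$ when $Y=-1$, and otherwise reveals $Y$. The one-sided tests, also called Z-channels, are $Z(a,0)$ and $Z(0,b)$. Conditionally independent observations $Z(a,b)$ and $Z(a',b')$ are together equivalent to $Z(a+a',b+b')$.

Write $\operatorname{sp}(z)=\ln(1+e^z)$. The entropy of $Y$ given $Z(a,b)$ is
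$$F(a,b)=\tfrac12e^{-a}\operatorname{sp}(a-b)+\tfrac12e^{-b}\operatorname{sp}(b-a).\tag{1}$$
Hence $Z(c,0)$ has utility $J(c)=\ln2-F(c,0)$, which increases from $0$ to $\ln 2$.

## 3. Theoretical Framework

We first change the scale on which utility is measured. All proofs are in the appendices.

**Definition 3.1.** *The* strength *of an observation $S$ is $c(S)=J^{-1}(I(S;Y))\in[0,\infty]$. We write $a\oplus b$ for the strength of $Z(a,b)$, so that $F(a\oplus b,0)=F(a,b)$.*

Repeated uses of $\oplus$ are evaluated from the left. We set $v_0(c)=0$ and $v_t(c)=v_{t-1}(c)\oplus c$.

### 3.1 Two Observations

**Theorem 3.1.** *If $S$ and $W$ are conditionally independent given a uniform binary $Y$, then*
$$c(S)\oplus c(W)\le c(S,W)\le c(S)+c(W).$$
*One-sided tests for opposite classes attain the lower bound, and one-sided tests for the same class attain the upper bound.*

**Comparison to previous results.** For symmetric channels, the extremes are the binary symmetric channel and the erasure channel (Land et al., 2005; Sutskover et al., 2005). For two observations of strength $1$, those bounds place $H(Y\mid S,W)$ between about $0.229$ and $0.251$. The range in Theorem 3.1 is about $0.207$ to $0.255$.

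Extremizing $c(S,W)$ for given strengths is the noiseless case of the double-sided information bottleneck. Dikshtein et al. (2022) conjectured from numerical evidence that Z-shaped channels are extremal there, so the identity of the extremizers is their idea. We do not know whether a proof has appeared since, and we give a self-contained one. Our main contribution is the solution of the selection problem.

### 3.2 Many Observations

The optimal set may contain modalities of unequal strength. The next result shows that unequal strengths can only improve the bound obtained by iterating Theorem 3.1.

**Proposition 3.1.** *If $\infty>c_1\ge\dots\ge c_q\ge0$ and $\sum_tc_t\ge T\ge0$, then $c_1\oplus\dots\oplus c_p\ge v_p(T/q)$ for every $p\le q$.*

To describe large budgets, define
$$\rho(z)=\frac{e^{-z}\ln(1+e^z)}{\ln(1+e^{-z})},\qquad U(u)=\int_0^u\rho(z)\,dz.$$

**Proposition 3.2.** *For $a,b\ge0$, we have $U(a\oplus b)\ge U(a)+b$. For fixed finite $T$, we have $U(v_q(T/q))\to T$ as $q\to\infty$.*

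## 4. Modality Selection via Greedy Maximization

### 4.1 Exact Conditional Independence

**Theorem 4.1.** *Let $Y$ be uniform and binary, let Assumption 2.1 hold with $\epsilon=0$, and put $T=c(S^*)$. For every $1\le p\le q$ and every tie-breaking rule,*
$$I(S_p;Y)\ \ge\ J\big(v_p(T/q)\big)\ \ge\ J\big(U^{-1}(pT/q)\big).$$

The first inequality cannot be improved for any $p$, $q$ or $T$.

**Theorem 4.2.** *For every $q$ and $0<T<\infty$, there are $2q$ binary modalities, conditionally independent given a uniform binary $Y$, such that $c(S^*)=T$ and some greedy run has*
$$I(S_p;Y)=J\big(v_p(T/q)\big)\quad\text{for all }p\le q.$$
*After an arbitrarily small perturbation of the instance, this is the only greedy run.*

The instance has $q$ copies of $Z(0,T/q)$, which form an optimal set. It also has $q$ tests for the other class, with decreasing strengths. Each of these is just strong enough to be chosen at its turn.

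**Corollary 4.1.** *Let $\alpha_q$ be the infimum of $I(S_q;Y)/I(S^*;Y)$ over the instances of Theorem 4.1 with positive optimum. Then*
$$\alpha_q=\inf_{T>0}\frac{J(v_q(T/q))}{J(T)},\qquad \inf_q\alpha_q=\lim_{q\to\infty}\alpha_q=\alpha^\star:=\min_{u>0}\frac{J(u)}{J(U(u))}.$$
*Moreover, $0.800<\alpha^\star<0.801$.*

On these instances, the excess cross-entropy loss $H(Y\mid S_q)-H(Y\mid S^*)$ is therefore at most $I(S^*;Y)/5$. Corollary 4.2 of He et al. (2024) gives $I(S^*;Y)/e$.

Some restriction on the class probabilities is necessary.

**Proposition 4.1.** *Fix $q\ge2$. Over conditionally independent instances with a binary label of arbitrary distribution, the infimum of $I(S_q;Y)/I(S^*;Y)$ is at most $1-(1-1/q)^q$.*

### 4.2 Approximate Conditional Independence

**Theorem 4.3.** *Let $Y$ be uniform and binary, and let Assumption 2.1 hold. For every $0<\eta\le\alpha^\star$,*
$$I(S_q;Y)\ge(\alpha^\star-\eta)\,I(S^*;Y)-\frac{24q\epsilon}{\eta}.$$

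This improves Theorem 2.1 when $q\epsilon$ is sufficiently small relative to the optimum. By Corollary 4.1, no factor above $\alpha^\star$ holds for all $q$ with an additive term that vanishes at $\epsilon=0$. We do not claim that the additive term here is optimal.

**Remark.** Reweighting the classes preserves exact conditional independence. Theorem 4.1 thus applies to every conditionally independent binary task in which selection and evaluation both use class-balanced cross-entropy.

## 5. Modality Selection via Modality Importance Ranking

Let $R_p$ consist of the $p$ modalities with the largest individual utilities. This is how He et al. (2024) implement ranking by marginal contribution importance.

**Proposition 5.1.** *Under their respective assumptions, Theorems 4.1 and 4.3 also hold with $R_p$ and $R_q$ in place of $S_p$ and $S_q$.*

Greedy selection meets the bound of Theorem 4.1 with equality. For balanced binary labels and $\epsilon=0$, its additional utility evaluations therefore give it no worst-case advantage over ranking. We do not determine the exact worst case of ranking.

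## 6. Numerical Evaluation

Table 1 evaluates the second bound in Theorem 4.1 at $p=q$. This bound holds for every budget and is tight as $q\to\infty$.

| Optimal utility | 0.257 | 0.509 | 0.791 | 0.951 | 0.986 |
|---|---|---|---|---|---|
| Theorem 2.1 | 0.162 | 0.322 | 0.500 | 0.601 | 0.623 |
| Theorem 4.1 | 0.232 | 0.426 | 0.633 | 0.790 | 0.855 |

*Table 1: Guaranteed utility in bits for a balanced binary label and $\epsilon=0$.*

For a budget of two, the identity $F(c,c)=e^{-c}\ln2$ gives
$$\alpha_2=\min_{c>0}\frac{(1-e^{-c})\ln2}{J(2c)}\approx0.9016.$$
The corresponding ratio for general monotone submodular functions is $3/4$.

## 7. Related Work

**Modality Selection.** Krause and Guestrin (2005) proved that information gain is submodular under conditional independence. Cheng et al. (2022) and He et al. (2024) extended the resulting guarantee to Assumption 2.1. The factor $1-1/e$ is also the one used in recent work on view selection (Liu and Jiang, 2026). We know of no better published greedy factor for balanced binary labels.

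**Submodular Optimization.** The classical analysis is due to Nemhauser et al. (1978). Curvature can improve it (Conforti and Cornuéjols, 1984), but curvature can be arbitrarily close to one in our setting. Horel and Singer (2016) and Chierichetti et al. (2020) study approximate submodularity for general set functions.

**Information Combining.** The closest results are discussed in Section 3.1. Our reduction to few atoms uses the convex-envelope method of Witsenhausen and Wyner (1975). A reduction to binary outputs also appears in Dikshtein et al. (2022). Erez et al. (2024) bound the information in repeated uses of one channel through its strong data-processing coefficient.

## 8. Conclusion

For a balanced binary label and conditionally independent modalities, the factor $1-1/e$ can be raised to $\alpha^\star\approx0.8004$ and no further. One-sided tests give the exact worst case at every budget. We leave open the sharp factors for a fixed unequal prior and for a fixed number of classes above two.

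## Appendix A. Preliminary

Put $k=\operatorname{sp}'/\operatorname{sp}$ and $\kappa=\rho/(1+\rho)$.

**Proposition A.1.**

1. *The function $k$ is strictly decreasing with values in $(0,1)$, and $k(z)+k(-z)$ is nonincreasing in $|z|$. Also $\rho(z)=k(-z)/k(z)=\kappa(z)/\kappa(-z)$, and both $\rho$ and $\kappa$ are strictly increasing.*
2. *We have $-\partial_aF=\frac12e^{-a}\operatorname{sp}(a-b)=\kappa(a-b)F$, and symmetrically in $b$. Consequently,*
$$\partial_a(a\oplus b)=\frac{\kappa(a-b)}{\kappa(a\oplus b)},\qquad\partial_b(a\oplus b)=\frac{\kappa(b-a)}{\kappa(a\oplus b)}.\tag{2}$$
3. *We have $\max(a,b)\le a\oplus b\le a+b$, and $\partial_a(a\oplus b)<1$ when $b>0$.*
4. *The function $J$ is concave with $J'(0)=\frac12\ln2$. The map $G_c(y)=J(J^{-1}(y)\oplus c)$ is nondecreasing and $1$-Lipschitz.*

**Proof** With $\beta=1/(1+e^z)$,
$$k(z)=\frac{1-\beta}{\ln(1/\beta)}=\int_0^1\beta^\tau\,d\tau.$$
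This is increasing and concave in $\beta$, and negating $z$ replaces $\beta$ by $1-\beta$. Together with direct substitution in $\rho$, this gives part 1.

Differentiation shows that the two terms in (1) are $-\partial_aF$ and $-\partial_bF$. Their ratio is $\rho(a-b)$. Differentiating $F(a\oplus b,0)=F(a,b)$ then gives (2).

The derivatives in (2) are positive, so $a\oplus b\ge\max(a,b)$. Since $\kappa$ is strictly increasing, the rest of part 3 follows from (2).

Finally, $(\ln J')'=k-1<0$ and $G_c'(J(a))=\operatorname{sp}(a-c)/\operatorname{sp}(a)\in(0,1]$. ∎

**Proposition A.2.** *Let $r$ be a continuous, strictly decreasing function of $|\theta-n|$, where $n\ge0$. Let $\theta_1<\theta_2$ have midpoint at most $n$, and let $\lambda$ be the average of $r$ on $[\theta_1,\theta_2]$. Then*
$$\int_{\theta_1}^{\theta_2}(r(\theta)-\lambda)\tanh\theta\,d\theta\ge0.$$

**Proof** Put $\Phi(\theta)=\int_{\theta_1}^\theta(r-\lambda)$, which vanishes at both endpoints. After integration by parts, we must show $\int\Phi\operatorname{sech}^2\le0$.

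If $r(\theta_2)\ge\lambda$, then $r-\lambda$ is first negative and then nonnegative. Thus $\Phi\le0$ throughout, and we are done.

Otherwise $\theta_1<n<\theta_2$. The point $\theta'=2n-\theta_2$ lies in $[\theta_1,n)$. On $[\theta_1,\theta']$ we have $r\le r(\theta_2)<\lambda$, so $\Phi(\theta')\le0$. By the symmetry of $r$, for $0\le v\le\theta_2-n$,
$$\Phi(n+v)+\Phi(n-v)=2\Phi(n)=\Phi(\theta_2)+\Phi(\theta')\le0.$$
The function $\Phi$ is convex on $[\theta_1,n]$ and nonpositive at both ends, so it is nonpositive there. Since $n\ge0$,
$$\Phi(n+v)\operatorname{sech}^2(n+v)\le-\Phi(n-v)\operatorname{sech}^2(n+v)\le-\Phi(n-v)\operatorname{sech}^2(n-v).$$
The integral over $[\theta',\theta_2]$ is therefore nonpositive, and so is the integral over $[\theta_1,\theta']$. ∎

**Proposition A.3.** *Let the probability measure $\Pi$ have density $1+z$ with respect to a probability measure $\Pi_0$, where $|z|\le1$. For every probability measure $P$ and $0<\gamma\le1$,*
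$$\mathbb E_P\ln(1+z)\le\mathbb E_\Pi\ln(1+z)+\frac{D_{\rm KL}(P\|\Pi)}{\gamma}+\gamma\,\mathbb E_{\Pi_0}z^2.$$

**Proof** We have $(1+z)\ln^2(1+z)\le z^2$ on $[-1,0]$, and $(1+z)\ln(1+z)\le2z\ln2$ on $[0,1]$. Combining these with $e^w\le1+w+\frac12w^2\max(1,e^w)$ gives
$$(1+z)^{1+\gamma}\le1+z+\gamma(1+z)\ln(1+z)+\gamma^2z^2.$$
Integrate against $\Pi_0$. The claim follows from $\ln t\le t-1$ and the Donsker–Varadhan inequality $\mathbb E_Pg\le D_{\rm KL}(P\|\Pi)+\ln\mathbb E_\Pi e^g$, applied to $g=\gamma\ln(1+z)$. ∎

## Appendix B. Proofs for Main Text

**Proof of Theorem 3.1** The equality cases follow from Section 2.2. The bounds are immediate if either strength is $0$ or $\infty$, so assume that both utilities lie in $(0,\ln2)$.

*Step 1: posterior laws.* Let $\mu$ and $\nu$ be the laws of $x=\mathbb E[Y\mid S]$ and $y=\mathbb E[Y\mid W]$. They are mean-zero laws on $[-1,1]$, and every such law arises from an observation. Define
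$$\psi(z)=(1+z)\ln(1+z)-z,\qquad j(x)=\tfrac12\big(\psi(x)+\psi(-x)\big).$$
Then $I(S;Y)=\int j\,d\mu$. The law of $(S,W)$ has density $1+xy$ with respect to the product of its marginals. Hence
$$I(S,W;Y)=I(S;Y)+I(W;Y)-\mathcal R(\mu,\nu),\qquad\mathcal R(\mu,\nu)=\iint\psi(xy)\,d\mu\,d\nu.$$
We must extremize $\mathcal R$ with both utilities fixed.

*Step 2: few atoms suffice.* Fix $\nu$ and put $\Psi(x)=\int\psi(xy)\,d\nu(y)$. On $(-1,1)$ we have $j''=1/(1-x^2)$ and $\Psi''=r_\nu j''$, where
$$r_\nu(x)=\int\frac{y^2(1-x^2)}{1+xy}\,d\nu=1-\int\frac{1-y^2}{1+xy}\,d\nu.$$
If $\nu$ is supported on $\{0,\pm1\}$, then $\Psi$ is a multiple of $j$. We may then replace $S$ by a one-sided test without changing $\mathcal R$. Otherwise $r_\nu$ is strictly concave.

By weak compactness, $\int\Psi\,d\mu$ attains its maximum and minimum over mean-zero laws of the given utility. The point $(0,I(S;Y))$ is interior to the convex hull of the graph of $j$, so each problem has Lagrange multipliers. That is, some function
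$$g(x)=\Psi(x)-\lambda j(x)-\lambda_0-\lambda_1x$$
vanishes on the support of the optimizer, with $g\le0$ for the maximum and $g\ge0$ for the minimum.

The sign of $g''$ is that of the strictly concave function $r_\nu-\lambda$. Thus $g''$ cannot be nonnegative, nonpositive and nonnegative at three increasing points.

Three atoms of a maximizer would produce this pattern, at the middle atom and at interior minima of $g$ in the two gaps. Two atoms of a minimizer in $(-1,1)$ would also produce it, at those atoms and at a maximum of $g$ between them. The same reasoning applies to any points of the support. So a maximizer is supported on two points, and the support of a minimizer has at most one point in $(-1,1)$. We make this replacement first for $\mu$ and then for $\nu$.

*Step 3: the upper bound.* To minimize $\mathcal R$, we may now take $S=Z(a,b)$ and $W=Z(a',b')$, with strengths $c$ and $c'$. Put $\ell=\min(a,b)$ and $d=|a-b|$, and define $\ell',d'$ likewise.

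The function $\Lambda(z)=-\ln F(z,0)$ has derivative $\kappa$, so it is increasing and convex. Since $F(a,b)=e^{-\ell}F(d,0)$, we have $\Lambda(c)-\Lambda(d)=\ell$, and similarly for $c'$. Convexity gives
$$\Lambda(c+c')-\Lambda(d+d')\ge\ell+\ell'.$$
The entropy $H(Y\mid S,W)$ equals $e^{-\ell-\ell'}$ times either $F(d+d',0)$ or $F(d,d')$. The latter is at least the former by Proposition A.1(3). Therefore
$$H(Y\mid S,W)\ge e^{-\ell-\ell'}F(d+d',0)\ge F(c+c',0),$$
which says that $c(S,W)\le c+c'$.

*Step 4: the curve of two-point laws.* To maximize $\mathcal R$, we may take both laws to have two atoms. A mean-zero law on $x_1<0<x_2$ has weights $w_1=x_2/\Delta$ and $w_2=-x_1/\Delta$, where $\Delta=x_2-x_1$. For interior atoms and smooth $g$,
$$\frac{\partial}{\partial x_1}\int g\,d\mu=\frac{w_1}{\Delta}\int_{x_1}^{x_2}(x-x_2)g''\,dx,\qquad
\frac{\partial}{\partial x_2}\int g\,d\mu=\frac{w_2}{\Delta}\int_{x_1}^{x_2}(x-x_1)g''\,dx.\tag{3}$$

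Write $x_i=\tanh\theta_i$ and $m=(\theta_1+\theta_2)/2$. For fixed $m$, equation (3) with $g=j$ shows that the utility increases strictly from $0$ to $\ln2$ as $(\theta_2-\theta_1)/2$ goes from $|m|$ to $\infty$. Thus each $m$ gives a unique law $\mu_m$ of utility $I(S;Y)$, depending smoothly on $m$.

The two derivatives in (3) have opposite signs when $g=j$. Both atoms of $\mu_m$ therefore increase with $m$. The limits $\mu_{\pm\infty}$ are the one-sided tests with an atom at $\pm1$. Define $\nu_m$ in the same way for the utility $I(W;Y)$, and put
$$Q(m,n)=\mathcal R(\mu_m,\nu_{-n}).$$
This function is smooth on $\mathbb R^2$ and continuous on $[-\infty,\infty]^2$.

*Step 5: the lower bound.* Let $\nu=\nu_{-n}$ have atoms $y_i=\tanh\phi_i$, so that $\phi_1+\phi_2=-2n$. At $x=\tanh\theta$,
$$r_\nu(x)=\frac{-y_1y_2(1-x^2)}{(1+xy_1)(1+xy_2)}=\frac{C}{\cosh(2\theta-2n)+\cosh(\phi_2-\phi_1)},$$
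where $C>0$ does not depend on $\theta$. This is a strictly decreasing function of $|\theta-n|$.

At a given $m$, let $\lambda$ be its average over $\theta\in[\theta_1,\theta_2]$, and hold $g=\Psi-\lambda j$ fixed. Since $\int j\,d\mu_m$ is constant, $\partial_mQ$ equals the derivative of $\int g\,d\mu_m$. Since $j''dx=d\theta$, we have $\int_{x_1}^{x_2}g''dx=0$. Equation (3) now gives
$$\partial_mQ=\frac{w_1x_1'(m)+w_2x_2'(m)}{\Delta}\int_{\theta_1}^{\theta_2}\big(r_\nu(\tanh\theta)-\lambda\big)\tanh\theta\,d\theta.$$
By Proposition A.2, $\partial_mQ\ge0$ whenever $n\ge0$ and $m\le n$.

Reflecting both laws preserves $\mathcal R$, so $Q(m,n)=Q(-m,-n)=\mathcal R(\nu_n,\mu_{-m})$. The same argument therefore gives $\partial_nQ\ge0$ whenever $m\ge0$ and $n\le m$.

Take any finite $(m,n)$. After a reflection we may assume $\max(m,n)\ge0$. Raise the smaller coordinate to the larger one, and then raise both along the diagonal. Neither move decreases $Q$, so $Q(m,n)\le Q(\infty,\infty)$. By continuity this also holds for infinite $m$ or $n$. The pair at $(\infty,\infty)$ is $Z(c(S),0)$ and $Z(0,c(W))$, which proves the lower bound. ∎

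**Proof of Proposition 3.1** We first show that, with $s=a\oplus b$,
$$\rho(s-b)\,\frac{\kappa(b-a)}{\kappa(s)}\ge1\qquad\text{if }a=0\text{ or }a\ge b.\tag{4}$$
For $a=0$ we have $s=b$, and equality holds. Suppose $a\ge b$. By Proposition A.1(2) and $F(a,b)=F(s,0)$, the left side of (4) equals
$$\frac{\operatorname{sp}(b-a)\operatorname{sp}(s-b)}{\operatorname{sp}(s)\operatorname{sp}(b-s)}.$$
Fix $s$ and follow the level curve $a(y)\oplus y=s$ from $y=0$ to $y=b$. Put $z=a(y)-y$ and $w=s-y$. Then $a'(y)=-1/\rho(z)$ and $0\le z\le w$. Along this curve, the logarithm of the last display starts at $0$ and has derivative
$$k(-z)\Big(1+\frac1{\rho(z)}\Big)-k(w)-k(-w)=\big[k(z)+k(-z)\big]-\big[k(w)+k(-w)\big]\ge0.$$
This proves (4).

Now regard $u_t=c_1\oplus\dots\oplus c_t$, with $u_0=0$, as a function on the cone of nonincreasing nonnegative vectors. For $t<p$, the chain rule and (2) give
$$\frac{\partial u_p/\partial c_t}{\partial u_p/\partial c_{t+1}}=\rho(u_t-c_{t+1})\,\frac{\kappa(c_t-u_{t-1})}{\kappa(u_t)}\ge1.$$
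The inequality uses $c_{t+1}\le c_t$ and (4), which applies because $u_0=0$ and $u_{t-1}\ge c_1\ge c_t$ for $t\ge2$. The partial derivatives of $u_p$ are thus positive and nonincreasing in $t$.

The segment from $(T/q,\dots,T/q)$ to $(c_1,\dots,c_p)$ stays in the cone. Its direction has nonnegative partial sums, since $c_1+\dots+c_t\ge tT/q$. By summation by parts, $u_p$ is nondecreasing along it. ∎

**Proof of Proposition 3.2** By (2) and Proposition A.1,
$$\partial_bU(a\oplus b)=\frac{\kappa(b-a)}{\kappa(-(a\oplus b))}\ge1.$$
Integration proves the first claim. The two arguments of $\kappa$ differ by at most $2b$. Along the sequence $v_t(T/q)$ they stay in $[-T,T]$, where $\ln\kappa$ is Lipschitz. Each step therefore increases $U$ by $(T/q)(1+O_T(1/q))$. ∎

**Proof of Theorem 4.1** Let $c_1\ge\dots\ge c_q$ be the largest individual strengths in $V$. If $c_1=\infty$, the first selected modality determines $Y$, and we are done. Otherwise, the upper bound of Theorem 3.1 gives $T\le\sum_tc_t<\infty$.

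At iteration $t$, at least one of the $t$ strongest modalities is still available. The greedy choice is at least as useful as that modality, so
$$c(S_t)\ge c(S_{t-1})\oplus c_t.$$
Induction and Proposition 3.1 give $c(S_p)\ge v_p(T/q)$. Proposition 3.2 gives $U(v_p(T/q))\ge pT/q$. ∎

**Proof of Theorem 4.2** Put $c=T/q$ and $d_t=v_t(c)-v_{t-1}(c)$. By Proposition A.1, $c=d_1>d_2>\dots>d_q>0$. Take conditionally independent modalities
$$A_t=Z(d_t,0),\qquad B_t=Z(0,c),\qquad t=1,\dots,q.$$
Each has strength at most $c$, so every set of size $q$ has strength at most $T$. The set $\{B_1,\dots,B_q\}$ attains this value.

Suppose $S_{t-1}=\{A_1,\dots,A_{t-1}\}$. This set is equivalent to $Z(v_{t-1}(c),0)$. Adding $A_t$ gives strength $v_t(c)$, and adding a later $A_i$ gives less. Adding any $B_i$ gives $v_{t-1}(c)\oplus c=v_t(c)$. Thus $A_t$ is a greedy choice. If the strengths of the $B_i$ are lowered slightly, it is the only greedy choice. ∎

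**Proof of Corollary 4.1** Theorems 4.1 and 4.2 give the formula for $\alpha_q$ and the bound $\alpha_q\ge\alpha^\star$. The ratio $J(u)/J(U(u))$ is continuous, is less than $1$, and tends to $1$ at both ends. It therefore has a minimizer $u^\star$. Taking $T=U(u^\star)$ in Proposition 3.2 gives $\alpha_q\to\alpha^\star$. Appendix C gives the numerical bounds. ∎

**Proof of Proposition 4.1** Let $\Pr(Y=+1)=\pi$ and $L=\ln(1/\pi)$, and fix $\delta\in(1/q,1)$. Take $q$ copies of $Z(-\ln(1-\delta),0)$ and $q$ copies of $Z(0,L/q)$, all conditionally independent.

Consider a set with $i$ modalities of the first kind and $i'$ of the second. Its silent outcome has masses $x=\pi(1-\delta)^i$ and $y=(1-\pi)\pi^{i'/q}$ on the two classes. Its loss is $x\ln(1+y/x)+y\ln(1+x/y)$. As $\pi\to0$, its utility divided by $\pi L$ tends to
$$1-(1-\delta)^i(1-i'/q).$$
For small $\pi$, the greedy algorithm therefore selects only the first kind, and its ratio tends to $1-(1-\delta)^q$. Let $\delta\downarrow1/q$. ∎

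**Proof of Theorem 4.3** Put $\gamma=\eta/8$. Define $c_1\ge\dots\ge c_q$ as in the proof of Theorem 4.1. We may again assume $c_1<\infty$.

*Step 1: the optimal set.* Let $P$ be the law of $(S^*,Y)$. Let $\Pi$ keep the joint law of each modality with $Y$, but make the modalities conditionally independent. The chain rule and Assumption 2.1 give $D_{\rm KL}(P\|\Pi)\le q\epsilon$.

Write $I_\Pi(S^*;Y)=J(T)$ and $x=\mathbb E_\Pi[Y\mid S^*]$. Theorem 3.1 gives $T\le\sum_tc_t$. By the chain rule for divergence,
$$I(S^*;Y)\le\mathbb E_P\ln(1+Yx)+D_{\rm KL}(P\|\Pi).$$
Apply Proposition A.3 with $z=Yx$ and $\Pi_0=\Pi_{S^*}\otimes\Pi_Y$. Since $x^2\le2j(x)$, we get $I(S^*;Y)\le(1+2\gamma)J(T)+2q\epsilon/\gamma$. Hence
$$J(T)\ge(1-2\gamma)I(S^*;Y)-2q\epsilon/\gamma.\tag{5}$$

*Step 2: one iteration.* Suppose $I(S;W\mid Y)\le\epsilon$, and put $x=\mathbb E[Y\mid S]$ and $y=\mathbb E[Y\mid W]$. The predictor $(1+Yx)(1+Yy)/(2(1+xy))$ has loss at least $H(Y\mid S,W)$, so
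$$I(S,W;Y)\ge I(S;Y)+I(W;Y)-\mathbb E\ln(1+xy).$$
Equality holds under the conditionally independent coupling of $S$ and $W$. The divergence of the true law from that coupling is at most $\epsilon$. Proposition A.3 with $z=xy$, followed by Theorem 3.1, gives
$$I(S,W;Y)\ge G_{c(W)}\big(I(S;Y)\big)-\epsilon/\gamma-2\gamma I(W;Y).\tag{6}$$

*Step 3: all iterations.* Put $T'=\min(T,6)$, and choose $0\le c_t'\le c_t$ with $\sum_tc_t'=T'$. At iteration $t$, some available modality has strength at least $c_t'$. Erase it independently with a suitable probability to obtain an observation $W$ of strength exactly $c_t'$. By data processing, $I(S_{t-1};W\mid Y)\le\epsilon$ and $I(S_t;Y)\ge I(S_{t-1},W;Y)$.

The maps $G_c$ are nondecreasing and $1$-Lipschitz, so the errors in (6) accumulate at most additively. Using Proposition 3.2 and $J(c)\le\frac12c\ln2$,
$$I(S_q;Y)\ge J(U^{-1}(T'))-q\epsilon/\gamma-\gamma T'\ln2.$$
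The first term is at least $\alpha^\star J(T)$. For $T\le6$ this follows from the definition of $\alpha^\star$. For $T>6$ it follows from $U(3)<6$ and $J(3)>0.59>\alpha^\star\ln2$.

Concavity and $J(6)>0.684$ give $T'\ln2\le6.1J(T)$. Thus
$$I(S_q;Y)\ge(\alpha^\star-6.1\gamma)J(T)-q\epsilon/\gamma.$$
Substituting (5) yields $I(S_q;Y)\ge(\alpha^\star-8\gamma)I(S^*;Y)-3q\epsilon/\gamma$, as claimed. ∎

**Proof of Proposition 5.1** The proofs of Theorems 4.1 and 4.3 use only one property of the algorithm. Its choice at iteration $t$ is at least as useful as adding some available modality of strength at least $c_t$. Ranking adds a modality of strength $c_t$, so it has this property. ∎

## Appendix C. Numerical Details

The formula for $\alpha^\star$ is exact. Its decimal bounds, and the constant $24$ in Theorem 4.3, use three values computed by Simpson's rule:
$$U(1.7)\approx2.5012,\qquad U(1.75)\approx2.6039,\qquad U(3)\approx5.834.$$
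The argument tolerates an error of $10^{-3}$ in each. Because $\rho$ is increasing, the values can be checked by upper and lower Riemann sums.

We have $0.43864<J(1.7)<0.43866$ and $0.54787<J(U(1.7))<0.54811$. This gives $\alpha^\star<0.801$.

For the lower bound, put $D(u)=J(u)-0.8J(U(u))$. Then $D(0)=0$, $D(1.7)>0.00015$, and
$$D'=(\sigma-0.8)\,(J\circ U)',\qquad\sigma(u)=\frac{\operatorname{sp}(-u)}{e^{-U(u)}\operatorname{sp}(U(u))}.$$
Differentiation gives $(\ln\sigma)'=\rho(u)\,[1-k(u)-k(U(u))]$. The bracket is increasing, so $\sigma$ first decreases and then increases. The bracket is already positive at $u=1.7$. Also $\sigma(0)=1$, $0.792<\sigma(1.7)<0.794$, and $\sigma(1.75)>0.808$.

It follows that $D$ rises and then falls on $[0,1.7]$, so it is positive on $(0,1.7]$. On $[1.7,1.75]$, the function $J\circ U$ increases by less than $0.011$, so $D$ falls by less than $0.008\cdot0.011<0.0001$. Beyond $1.75$, $D$ increases. Therefore $D>0$ on $(0,\infty)$, and $\alpha^\star>0.8$.
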